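# Short Proofs of the Guarantees for Online Inducing Points Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Inducing Points Selection (**OIPS**) chooses the inducing points (**IPs**) of a sparse Gaussian process (**GP**) by thresholding the kernel. Galy-Fajou and Opper (2021) state two guarantees for it: one on the expected number of IPs and one on the error of the kernel approximation. We prove the second in a stronger, sharp form in a few lines. The first is false as printed. One application of Cauchy–Schwarz shows that, once normalized, it holds for all sample sizes exactly when it holds in the limit. This proves it with its original constant in dimensions up to three, and with a corrected constant in every dimension.

## 1. Introduction

A sparse GP summarizes $N$ observations through $M$ IPs. When the data arrive as a stream, $M$ cannot be tuned in advance. Galy-Fajou and Opper (2021) therefore keep a sample as an IP whenever its kernel value with every current IP is below a threshold. Their two theorems bound the cost and the accuracy of this rule.

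Their arguments leave two problems:

- The number of IPs is analyzed through a Markov chain in which every IP covers the same amount of new volume. This ignores overlaps, and the resulting inequality is not always true.
- The approximation error is analyzed through an eigendecomposition and an eigenvalue perturbation bound. This loses a factor that grows with $M$.

We treat both theorems, without a Markov chain or spectral estimates. Our contributions are:

- a short proof of the bound on the number of IPs, for any input distribution and with the best possible constant;
- a proof of the printed bound on cubes of side at most one in dimensions $D\le3$, and counterexamples for larger cubes and for $D\ge7$;
- a proof of the error bound at full strength, with the lost factor removed.

Section 2 fixes notation and reviews earlier work. Section 3 states the results, Section 4 compares them with published simulations, and Section 5 lists what remains open. The proofs are in the appendices and are self-contained.

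## 2. Background

### 2.1 Sparse Variational Gaussian Processes

Let $f\sim\mathcal{GP}(0,k)$ with $k(x,x)=1$, as in the original proofs. The main example is the squared exponential (**SE**) kernel $k(x,x')=\exp(-\|x-x'\|^2/l^2)$ on $\mathbb R^D$.

For inputs $X$ and IPs $Z$, the Nyström approximation of the kernel matrix $K_X$ is $Q_X=K_{XZ}K_Z^{-1}K_{ZX}$. As usual, $K_Z$ is assumed invertible, which is automatic for the SE kernel at distinct points. The residual
$$\widetilde K=K_X-Q_X$$
is the covariance of $f(X)$ given $f(Z)$. Its trace controls the quality of the variational approximation (Titsias, 2009; Burt et al., 2019). For matrices, $\|\cdot\|$ is the Frobenius norm.

### 2.2 Inducing points selection methods

**Threshold rules:** In kernel adaptive filtering, the OIPS rule is known as the coherence criterion. Richard et al. (2009) showed that it selects finitely many points on a compact domain. Terenin et al. (2024) study separated IPs through packing and covering. Sun et al. (2012) bound the size and the error of a related rule based on linear dependence.

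Honeine (2015, first estimate of Theorem 1) bounds the error at a discarded sample by comparing it with a single retained point. Our Theorem 2 applies this known idea, and we claim no novelty for it.

**Random greedy selection:** On i.i.d. inputs, OIPS is random sequential adsorption (Rényi, 1958). Equivalently, it is the random greedy independent set algorithm (see Krivelevich et al., 2020).

Inequality (7) below is the random-order argument for the Caro–Wei bound (Caro, 1979; Wei, 1981; see Boppana et al., 2018). Combining that bound with Cauchy–Schwarz is a classical way to prove Turán's theorem. We apply this combination to the *future* of the selection process, which gives a log-convexity property in time. To our knowledge, this property and Theorem 1 are new.

**Packing bounds:** In three dimensions we use a standard device, Voronoi cells truncated at a radius where no three balls meet (see Bezdek and Lángi, 2015). The bound of Rogers (1958) is stronger, but we do not need it.

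## 3. Algorithm

### 3.1 Adding New Inducing Points

Fix the kernel and a threshold $0<\rho<1$.

> **OIPS.** Start with $Z=\emptyset$. For each sample $x$ in turn, add $x$ to $Z$ if $k(x,z)<\rho$ for all $z\in Z$.

Let $M_N$ be the size of $Z$ after $N$ samples, and let $M_\infty=\lim_N M_N$. For the SE kernel, a sample is selected exactly when its distance to every IP exceeds
$$r=l\sqrt{-\log\rho}.$$

### 3.2 Theoretical guarantees

**Expected number of inducing points:** Theorem 1 of Galy-Fajou and Opper concerns i.i.d. uniform inputs on $[0,a]^D$ and an SE kernel with a small lengthscale. It asserts that
$$\mathbb E[M_N]\le\frac{a^D-(a^D-\alpha)^{N+1}}{\alpha},\qquad \alpha=\Big(\frac{r\sqrt D}{2}\Big)^D. \tag{1}$$
Besides ignoring overlaps, its derivation uses volumes as probabilities without dividing by $a^D$. It also gives the cube inscribed in a ball of radius $r$ the side $r\sqrt D/2$ instead of $2r/\sqrt D$. The next theorem says exactly when a normalized bound of this shape holds.

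**Theorem 1.** *Let the inputs be i.i.d. with any law $\mu$, let $k$ be measurable, and suppose that $m=\mathbb E[M_\infty]$ is finite. For $0<p\le1$, the bound*
$$\mathbb E[M_N]\le\frac{1-(1-p)^N}{p} \tag{2}$$
*holds for all $N$ if and only if $m\le1/p$.*

The proof is in Appendix A. Equality holds in (2) when $\mu$ is uniform on $1/p$ points whose pairwise kernel values are below $\rho$.

It remains to estimate the single number $m$. Write $v_D$ for the volume of the unit ball.

**Corollary 1.** *Take uniform inputs on $[0,a]^D$ and the SE kernel.*

1. *For all $D$, $a$ and $l$, the bound (2) holds with $p=v_D(r/2)^D/(a+r)^D$.*
2. *If $D\le3$ and $r\le a/2000$, then (2) holds with $p=\alpha/a^D$. If also $a\le1$, then (1) holds as printed for all $N$.*
3. *If $a>1$ or $D\ge7$, then for every sufficiently small $l$ there is an $N$ for which (1) fails.*

The proof is in Appendix B. The condition $r\le a/2000$ makes the small-lengthscale hypothesis explicit, and we have not optimized it.

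A familiar occupancy argument also gives (2), with $p=1/q$, when the cube can be cut into $q$ cells of equal volume and diameter at most $r$. It cannot reach the constant in (1) for $D=3$, because such a cell has volume at most $\pi r^3/6<\alpha$. Theorem 1 needs no partition.

**Expected performance on regression:** Theorem 2 of Galy-Fajou and Opper asserts that
$$\|K_X-Q_X\|\le(N-M)\Big(1-\frac{\rho^2}{1+M(M-1)\rho}\Big). \tag{3}$$
The denominator can be dropped.

**Theorem 2.** *Let OIPS select $M$ points from any sequence $X$ of $N$ inputs. Then*
$$\|K_X-Q_X\|\le\operatorname{tr}(K_X-Q_X)\le(N-M)(1-\rho^2). \tag{4}$$

Since $1+M(M-1)\rho\ge1$, this implies (3). The proof and an example of equality are in Appendix C.

## 4. Comparison with experiments

We ran no new experiments, but published simulations bear on the dimensions that Corollary 1 leaves out.

Let $\phi_D$ be the saturation density of random sequential adsorption of balls. For small $r$ we have $m\approx\phi_Da^D/(v_D(r/2)^D)$. The condition $m\le a^D/\alpha$ then becomes $\phi_D\le v_DD^{-D/2}$. The estimates of $\phi_D$ below are those of Zhang and Torquato (2013).

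| $D$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| simulated $\phi_D$ | 0.547 | 0.384 | 0.260 | 0.171 | 0.109 | 0.068 |
| $v_DD^{-D/2}$ | 1.571 | 0.806 | 0.308 | 0.094 | 0.024 | 0.005 |

For $a\le1$, the table suggests that (1) holds when $D=4$ and fails when $D=5$ or $6$. This is numerical evidence, not a proof.

## 5. Conclusion

The error bound (3) holds in full and improves to (4). The bound (1) on the number of IPs cannot be proved in its stated generality, because it is false. Theorem 1 replaces it with the best bound of the same shape.

We have not decided whether the original constant $\alpha$ is valid for $D\in\{4,5,6\}$. By Theorem 1, this depends only on the expected size of the saturated set.

## References

- Bezdek, K. and Lángi, Z. Density bounds for outer parallel domains of unit ball packings. *Proc. Steklov Inst. Math.* 288, 2015.
- Boppana, R. B., Halldórsson, M. M. and Rawitz, D. Simple and local independent set approximation. arXiv:1803.00786, 2018.
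- Burt, D. R., Rasmussen, C. E. and van der Wilk, M. Rates of convergence for sparse variational Gaussian process regression. *ICML*, 2019.
- Caro, Y. New results on the independence number. Technical report, Tel Aviv University, 1979.
- Galy-Fajou, T. and Opper, M. Adaptive inducing points selection for Gaussian processes. arXiv:2107.10066, 2021.
- Honeine, P. Approximation errors of online sparsification criteria. *IEEE Trans. Signal Process.* 63, 2015. arXiv:1409.6046.
- Krivelevich, M., Mészáros, T., Michaeli, P. and Shikhelman, C. Greedy maximal independent sets via local limits. *AofA*, 2020.
- Rényi, A. On a one-dimensional problem concerning random space-filling. *Publ. Math. Inst. Hungar. Acad. Sci.* 3, 1958.
- Richard, C., Bermudez, J. C. M. and Honeine, P. Online prediction of time series data with kernels. *IEEE Trans. Signal Process.* 57, 2009.
- Rogers, C. A. The packing of equal spheres. *Proc. London Math. Soc.* (3) 8, 1958.
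- Sun, Y., Gomez, F. and Schmidhuber, J. On the size of the online kernel sparsification dictionary. *ICML*, 2012.
- Terenin, A., Burt, D. R., Artemev, A., Flaxman, S., van der Wilk, M., Rasmussen, C. E. and Ge, H. Numerically stable sparse Gaussian processes via minimum separation using cover trees. *JMLR* 25, 2024.
- Titsias, M. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.
- Wei, V. K. A lower bound on the stability number of a simple graph. Bell Laboratories technical memorandum, 1981.
- Zhang, G. and Torquato, S. Precise algorithm to generate random sequential addition of hard hyperspheres at saturation. *Phys. Rev. E* 88, 2013. arXiv:1402.4883.

## A. Proof of Theorem 1: Bound on the number of points

Letting $N\to\infty$ in (2) gives $m\le1/p$. For the converse, let
$$s_n=m-\mathbb E[M_n]$$
be the expected number of selections after time $n$. We show that this sequence is log-convex.

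Let $F_n$ be the set of locations that would be accepted after $n$ samples. These sets decrease with $n$. Selecting $x\in F_n$ as the next IP removes from $F_n$ the mass
$$d_n(x)=\mu\{y\in F_n: k(x,y)\ge\rho\}.$$
The next sample is selected exactly when it lies in $F_n$. Hence
$$s_n-s_{n+1}=\mathbb E\,\mu(F_n), \tag{5}$$
$$s_n-2s_{n+1}+s_{n+2}=\mathbb E\big[\mu(F_n)-\mu(F_{n+1})\big]=\mathbb E\int_{F_n}d_n\,d\mu. \tag{6}$$

Every IP selected after time $n$ lies in $F_n$. So a later sample $x_{n+j+1}=x\in F_n$ is certainly selected if the $j$ samples $x_{n+1},\dots,x_{n+j}$ all miss the set defining $d_n(x)$. Given $x$ and the first $n$ samples, this has probability $(1-d_n(x))^j$. Summing over $j\ge0$ gives
$$s_n\ge\mathbb E\int_{F_n}\sum_{j\ge0}(1-d_n)^j\,d\mu=\mathbb E\int_{F_n}\frac{d\mu}{d_n}. \tag{7}$$
As $s_n$ is finite, almost surely $d_n>0$ almost everywhere on $F_n$.

Apply Cauchy–Schwarz to $1=\sqrt{d_n}\cdot(1/\sqrt{d_n})$ under $\mathbb E\int_{F_n}$. By (5)–(7),
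$$(s_n-s_{n+1})^2\le s_n\,(s_n-2s_{n+1}+s_{n+2}),\qquad\text{that is,}\qquad s_{n+1}^2\le s_ns_{n+2}.$$

The first sample is always selected, so $s_0=m$ and $s_1=m-1$. If $m>1$, all $s_n$ are positive by induction, and the ratios $s_{n+1}/s_n$ are nondecreasing, starting from $1-1/m$. Thus $s_N\ge m(1-1/m)^N$, which is also trivially true if $m=1$. Since $p\le 1/m$,
$$\mathbb E[M_N]=m-s_N\le\sum_{j<N}\Big(1-\frac1m\Big)^j\le\sum_{j<N}(1-p)^j=\frac{1-(1-p)^N}{p}.\qquad\blacksquare$$

## B. Proof of Corollary 1: The constant for uniform data

**Part 1.** The balls of radius $r/2$ around the IPs are disjoint and lie in a cube of side $a+r$. Hence
$$M_\infty\le\frac{(a+r)^D}{v_D(r/2)^D}, \tag{8}$$
and Theorem 1 applies.

**Part 2.** By Theorem 1, it suffices to show that $M_\infty\le a^D/\alpha$. For $D=1$, this follows from (8) once $r\le a$. For $D=2$, it follows from (8) once $(1+r/a)^2\le\pi/2$. Both conditions hold here.

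Let $D=3$ and $R=r/\sqrt3$. No point $x$ is within distance $R$ of three IPs, since that would give
$$3r^2<\sum_{i<j}\|z_i-z_j\|^2\le3\sum_i\|z_i-x\|^2\le9R^2=3r^2.$$
For an IP $z$, let $C_z$ be the set of points of the closed ball $B(z,R)$ that are strictly closer to $z$ than to any other IP. It is obtained from the ball by removing caps. These caps are disjoint, since a point in two of them would be within $R$ of three IPs. The spherical sectors that they span from $z$ therefore meet only at $z$.

Each cap is cut off by a plane at distance $cR$ from $z$, where $\sqrt3/2<c\le1$. Its sector has volume $\frac{2\pi}3R^3(1-c)$. What remains of the sector after removing the cap is a cone of volume $\frac\pi3R^3c(1-c^2)$. So $C_z$ keeps a fraction $c(1+c)/2\ge(3+2\sqrt3)/8$ of each sector, and all of the ball outside the sectors. Thus
$$\operatorname{vol}(C_z)\ge\frac{3+2\sqrt3}{8}\cdot\frac{4\pi}{3}R^3=\frac{\pi(2+\sqrt3)}{18}\,r^3>0.6513\,r^3>1.002\,\alpha,$$
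because $\alpha=\frac{3\sqrt3}{8}r^3<0.6496\,r^3$. The sets $C_z$ are disjoint and lie in a cube of volume $(a+2R)^3<1.002\,a^3$. Hence $M_\infty\le a^3/\alpha$.

Finally, let $p=\alpha/a^D$ and $a\le1$. Then
$$\mathbb E[M_N]\le\mathbb E[M_{N+1}]\le\frac{a^D-a^D(1-p)^{N+1}}{\alpha}\le\frac{a^D-(a^D-\alpha)^{N+1}}{\alpha},$$
which is (1). Since the chain bounds $M_{N+1}$, it also covers the convention in which one initial sample is placed in $Z$ before counting starts.

**Part 3.** If $a>1$ and $l$ is small, then $(a^D-\alpha)^2>a^D$. The right side of (1) is then negative at $N=1$.

Now let $a\le1$ and $D\ge7$, and take $l$ small enough that $\alpha<a^D$. Each IP excludes a volume of at most $v_Dr^D$, so
$$\mathbb E\,\mu(F_n)\ge1-m\,v_Dr^D/a^D.$$
The left side tends to $0$ by (5), which gives $m\ge a^D/(v_Dr^D)$. Moreover,
$$v_D\le v_5=\frac{8\pi^2}{15}<7<\Big(\frac{\sqrt7}{2}\Big)^7\le\Big(\frac{\sqrt D}{2}\Big)^D.$$
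Therefore $m>a^D/\alpha$. As $N\to\infty$, the left side of (1) tends to $m$ and the right side tends to $a^D/\alpha$. So (1) fails for large $N$. $\blacksquare$

## C. Proof of Theorem 2: Bounding the approximation error

The conditional covariance $\widetilde K$ is positive semidefinite, so $\|\widetilde K\|\le\operatorname{tr}\widetilde K$. Its entry $\widetilde K_{ii}$ is the least mean squared error in predicting $f(x_i)$ from $f(Z)$, which is zero for the $M$ selected samples.

Each of the other $N-M$ samples has an IP $z$ with $k(x_i,z)\ge\rho$. The predictor $\rho f(z)$ then gives
$$\widetilde K_{ii}\le\mathbb E\big[(f(x_i)-\rho f(z))^2\big]=1-2\rho\,k(x_i,z)+\rho^2\le1-\rho^2.$$
Summing over $i$ proves (4). $\blacksquare$

**Sharpness.** Let $X$ consist of a point $z$ followed by $N-1$ copies of a point $x$ with $k(x,z)=\rho$. Then $M=1$, and $\widetilde K$ vanishes outside an $(N-1)\times(N-1)$ block whose entries all equal $1-\rho^2$. Both inequalities in (4) are equalities.
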